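# UNIFORM STRONG CONSISTENCY AT A CONSTANT-FACTOR COST IN BIAS AND SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an estimator is strongly consistent uniformly over a neighborhood, its maximum bias and its rate of convergence together bound its finite sample error. We prove a converse. Any bounded estimator with values in a Hilbert space, whose error is at most a bias term plus a sub-Gaussian term, can be replaced by one that converges to its own limit uniformly over all distributions. The two terms become, up to universal constants, bounds for the asymptotic bias and for the rate of uniform strong consistency. The bias term need not be known.

For the $d$-variate normal model with covariance bounded by the identity and contamination $\epsilon\le\epsilon_0<1/2$, this yields a location estimator with maximum bias $O(\epsilon)$. With probability $1-\alpha$ it stays within $\delta\le1$ of its limit after $O((d+\log(1/\alpha))/\delta^2)$ observations. Both orders are optimal. Tukey's median, in contrast, is not uniformly consistent over any contamination neighborhood of the normal distribution when $d\ge2$. The construction is not meant as a practical algorithm.

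KEY WORDS: Uniform strong consistency, maximum bias, multivariate location, Tukey's median, U-statistics, Lipschitz extension.
MSC: 62F12, 62F35, 62H12.

## 1 Introduction

The error of a robust estimator $\hat\theta_n$ is traditionally divided into two parts. Its limit $\theta(F)$ differs from the nominal parameter, and the largest difference over a neighborhood $\mathcal F$ is the maximum bias. The estimator also fluctuates around its limit. Berrendero (2003) pointed out that the maximum bias describes finite samples when the fluctuation vanishes uniformly, that is, when

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\Big\{\sup_{m\ge n}|\hat\theta_m-\theta(F)|>\delta\Big\}=0\quad\text{for every }\delta>0.\tag{1}$$

He proved (1) for a class of monotone scalar estimating equations and asked for multivariate extensions.

In dimension $d$, both the maximum bias and the sample size needed in (1) may depend on $d$. Locally linear location estimators have a bias at least of order $\epsilon\sqrt d$ under a small fraction $\epsilon$ of contamination (He and Simpson, 1993). Tukey's median has an error of order $\epsilon+\sqrt{d/n}$ when $\epsilon$ and $d/n$ are small (Chen, Gao and Ren, 2018). It is tempting to read the second term of this bound as the fluctuation. However, the bound says nothing about convergence: an estimator that satisfies it may keep moving inside a ball of radius $\epsilon$ forever. We ask whether the reading can be made correct by changing the estimator. *Is every error bound of this form the sum of a maximum bias and a rate of uniform strong consistency?*

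Earlier work on uniform asymptotics treats particular estimators in a fixed dimension. Davies (1998) constructed locally uniformly linearizable functionals of univariate location and scale. Salibian-Barrera and Zamar (2004) and Omelka and Salibian-Barrera (2010) proved uniform consistency and asymptotic normality for location and regression estimators based on S-scales, on neighborhoods that shrink as the breakdown point grows. On the negative side, Donoho and Liu (1988) showed that minimum distance estimators can have very large variance, or be inconsistent, arbitrarily near the model. Chen and Tyler (2002) found that point mass contamination can make Tukey's median non-unique.

Two recent papers study other kinds of stability in high dimension. Soloff, Barber and Willett (2024) proved that bagging makes any bounded Hilbert-valued statistic stable under deletion of one observation, without addressing its accuracy. Iverson, Kamath, Mouzakis and Smith (2026) determined, up to logarithms, how far an accurate estimator must move when a fraction of a normal sample is altered. We know of no earlier estimator shown to combine a dimension-free maximum bias with the optimal sample size in (1).

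We answer the question affirmatively, up to constant factors, for bounded parameters in a Hilbert space (Section 2). Section 3 gives a version for unbounded Euclidean parameters, in which the bias and the accuracy are bounded. Section 4 treats contamination neighborhoods of normal distributions, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 A general result on bias and uniform consistency

Let $X_1,X_2,\dots$ be independent observations with distribution $F$ on a Polish space $\mathcal X$. Let $\mathbb B$ be the closed unit ball of a separable Hilbert space $\mathcal H$. We are given a sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ and two numbers, $V\ge1$ and $0<\gamma\le1$. In the applications, $V$ is of the order of the number of parameters. We use two conditions.

**A1. Boundedness:** *Each $T_n$ is a Borel map from $\mathcal X^n$ to $\mathbb B$.*

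**A2. Error bound:** *The distribution $F$, the point $a\in\mathbb B$ and the number $b\ge0$ satisfy*

$$\mathrm P_F\{\|T_n-a\|>b+\delta\}\le\exp(V-\gamma n\delta^2)\tag{2}$$

*for all $n\ge1$ and $\delta>0$.*

Typically $a$ is the nominal parameter, $F$ lies in an $\epsilon$-neighborhood of the nominal distribution, and $b$ is a function of $\epsilon$. We do not assume that $T_n$ converges, or that it has any continuity or monotonicity. The estimators constructed below are non-randomized and universally measurable, so their distributions are defined under every $F$.

**Theorem 1.** *Assume* **A1**. *There are estimators $\hat\theta_n$ and a functional $\theta$, with values in $\mathbb B$ and depending only on $(T_n)$, $V$ and $\gamma$, such that the following hold with a universal constant $C$.*

*(a) For every distribution $F$ on $\mathcal X$, every $n\ge1$ and every $\delta>0$,*

$$\mathrm P_F\Big\{\sup_{m\ge n}\|\hat\theta_m-\theta(F)\|>\delta\Big\}\le\exp(V-\gamma n\delta^2/C).\tag{3}$$

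*(b) Whenever $(F,a,b)$ satisfies* **A2**, *we have $\|\theta(F)-a\|\le Cb$.*

*(c) Let $g$ be a Borel bijection of $\mathcal X$ and $O$ a linear isometry of $\mathcal H$ onto itself. If $T_n(gx_1,\dots,gx_n)=OT_n(x_1,\dots,x_n)$ for all $n$ and all samples, then $\hat\theta_n$ has the same property.*

**Remark:** One estimator satisfies (b) for all triples $(F,a,b)$ at once. It therefore inherits the whole curve $\epsilon\mapsto b$ without knowledge of $\epsilon$, and it is Fisher consistent wherever $b=0$. The bound (3) is summable in $n$, so the convergence is also uniformly complete in the sense of Berrendero (2003).

To explain the construction, take $\gamma=1$ and suppose that $b$ is known. We could then average $T_N$ over all subsamples of size $N\approx V/b^2$, which is the subagging of Bühlmann and Yu (2002). This gives a bias of order $b$ and a variance of order $V/n$, but it has two defects. The standard exponential bounds for such an average lead to a sample size of order $V\log(1/\alpha)/\delta^2$ at confidence $1-\alpha$, whereas (3) has $V+\log(1/\alpha)$ in the numerator. Moreover, the average serves only one value of $b$.

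We remove the first defect by attaching a half-normal weight to each observation and replacing $T_N$ by a Lipschitz function of the weighted sample. Such functions have Gaussian concentration under every $F$. A sufficiently accurate one exists by a version of the extension theorem of Kirszbraun (1934), whose hypothesis we verify for an arbitrary $T_n$ through the Hellinger affinity between random subsamples. We remove the second defect by choosing $N$ with a smoothed form of the rule of Lepskii (1990).

## 3 Unbounded parameters

Location and scatter parameters do not satisfy **A1**. We map them to the unit sphere of $L^2(\mathbb R^d)$, apply Theorem 1 there, and project back.

For $p=(\mu,\Sigma)$ with $\Sigma$ positive definite, let $\varphi(p)\in L^2(\mathbb R^d)$ be the square root of the $N(\mu,\Sigma)$ density. For $p'=(\mu',\Sigma')$ define the affine invariant loss $\ell$ by

$$\ell(p',p)^2\doteq|\Sigma^{-1/2}(\mu'-\mu)|^2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm Fr}^2,$$

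where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\rm Fr}$ the Frobenius norm. The constants in the next lemma do not depend on $d$.

**Lemma 1.** *There are universal constants $C$ and $0<\eta\le1/2$ with the following properties.*

*(a) If $h=\|\varphi(p')-\varphi(p)\|$, then $h\le C\ell(p',p)$. If also $h\le1$, then $\ell(p',p)\le Ch$.*

*(b) Let $M$ be the set of all $\varphi(\mu,\Sigma)$, or the set of all $\varphi(\mu,I)$. Every $z$ at distance less than $\eta$ from $M$ has a unique nearest point $\Pi(z)\in M$. For any two such points, $\|\Pi(z)-\Pi(z')\|\le2\|z-z'\|$.*

For Euclidean parameters, **A2** is replaced by a local condition.

**A3.** *The distribution $F$, the point $a\in\mathbb R^d$ and the number $b\in[0,1]$ satisfy (2) for all $n\ge1$ and $0<\delta\le1$.*

**Theorem 2.** *Let $T_n:\mathcal X^n\to\mathbb R^d$ be Borel. There are estimators $\hat\theta_n$ and a functional $\theta$, depending only on $(T_n)$, $V$ and $\gamma$, with the following property. Whenever $(F,a,b)$ satisfies* **A3**, *we have $|\theta(F)-a|\le Cb$, and (3) holds for all $n\ge1$ and $0<\delta\le1$. The constant $C$ is universal. Part (c) of Theorem 1 holds with $O$ any isometry of $\mathbb R^d$.*

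## 4 Contamination neighborhoods

Let $\mathcal F_\epsilon(\mu,\Sigma)$ be the set of all distributions $(1-\epsilon)N(\mu,\Sigma)+\epsilon H$ on $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function.

### 4.1 Multivariate location

The depth of a point under $F$ is the infimum of the probabilities of the closed halfspaces containing it. A Tukey median is a point of maximal depth. For $d=1$ this is the ordinary median, which satisfies (1) over $\mathcal F_\epsilon(0,1)$ for every $\epsilon<1/2$ (Berrendero, 2003). In higher dimensions this fails, however the median is selected and however it is estimated.

**Theorem 3.** *Let $d\ge2$ and $0<\epsilon<1/2$, and let $\theta(F)$ be any choice of a Tukey median of $F$. Put $t_\epsilon\doteq\Phi^{-1}\big(\frac12+\frac{\epsilon}{3(1-\epsilon)}\big)$. For every $n$, every estimator $T_n$ and every $\delta<t_\epsilon/2$,*

$$\sup_{F\in\mathcal F_\epsilon(0,I)}\mathrm P_F\{|T_n-\theta(F)|>\delta\}\ge1/2.$$

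The proof uses only mixtures of three normal distributions, so the failure is not caused by atoms. It shows that the functional, as well as the estimator, has to be changed. Theorem 2 does this.

**Theorem 4.** *Let $0<\epsilon_0<1/2$. For every $d$ there are a functional $\theta$ and location estimators $\hat\theta_n$, equivariant under translations and orthogonal maps, with the following property. For all $\mu\in\mathbb R^d$, $0<\Sigma\le I$, $0\le\epsilon\le\epsilon_0$ and $F\in\mathcal F_\epsilon(\mu,\Sigma)$,*

$$|\theta(F)-\mu|\le C\epsilon,\qquad \mathrm P_F\Big\{\sup_{m\ge n}|\hat\theta_m-\theta(F)|>\delta\Big\}\le\exp(d-n\delta^2/C)$$

*for all $n\ge1$ and $0<\delta\le1$. The constant $C$ depends only on $\epsilon_0$.*

Neither bound can be improved in order. Put

$$q_\epsilon\doteq\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big)\ge\epsilon .$$

As in Huber (1964), the neighborhoods of $N(q_\epsilon e_1,I)$ and $N(-q_\epsilon e_1,I)$ intersect, so every functional has maximum bias at least $q_\epsilon$. Without contamination, minimaxity of the sample mean gives

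$$\sup_\mu\mathrm P_{N(\mu,I)}\{|T_n-\mu|>\delta\}\ge\mathrm P\{\chi^2_d>n\delta^2\}$$

for every estimator. Hence, for $\alpha\le1/2$, a sample size of order $(d+\log(1/\alpha))/\delta^2$ is necessary for any Fisher consistent functional.

### 4.2 Affine equivariant location and scatter

When $\Sigma$ is unrestricted we estimate it together with $\mu$.

**Theorem 5.** *There are universal constants $\epsilon_1>0$ and $C$ with the following property. For every $d$ there are affine equivariant estimators $\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)$ and a functional $\theta$ such that, for all $p=(\mu,\Sigma)$, $0\le\epsilon\le\epsilon_1$ and $F\in\mathcal F_\epsilon(\mu,\Sigma)$,*

$$\ell(\theta(F),p)\le C\epsilon,\qquad\mathrm P_F\Big\{\sup_{m\ge n}\ell(\hat\theta_m,\theta(F))>\delta\Big\}\le\exp(d^2-n\delta^2/C)$$

*for all $n\ge1$ and $0<\delta\le1$.*

Thus the bias of the scatter matrix is dimension-free even in the Frobenius norm. The sample size $d^2/\delta^2$ is of the order that the sample covariance matrix needs for uncontaminated normal data.

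## 5 Further remarks

Parts (a) and (b) of Theorem 1 and the triangle inequality give back **A2** for $\hat\theta_n$, with $Cb$ and $\gamma/C$ in place of $b$ and $\gamma$. For bounded Hilbert-valued parameters, the following two problems are therefore equivalent up to universal constants: finding an estimator with a given error bound of the form (2), and finding a uniformly strongly consistent estimator with the corresponding bias and rate. Nothing in this equivalence refers to the type of neighborhood or to the dimension of $\mathcal H$.

Our constants are large, and we do not know whether the factor in the bias can be brought close to one. The estimators involve an optimization over all weighted samples, and we have no efficient way to compute them.

The estimator of Theorem 4 uses a known upper bound on $\Sigma$. It remains open whether an affine equivariant location estimator can satisfy both of its bounds, since Theorem 5 has $d^2$ in place of $d$. Our proof also depends on the Hilbert norm, so it does not cover scatter matrices in the operator norm.

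## Appendix: proofs

The letter $C$ denotes a universal constant that may change from line to line, except in the proof of Theorem 4, where it may depend on $\epsilon_0$.

A *weighted sample* is a point $\omega=(w,x)$ of $\Omega_N\doteq[0,\infty)^N\times\mathcal X^N$. Let $(\mathbf 1_x)_{x\in\mathcal X}$ be the standard orthonormal basis of $\ell_2(\mathcal X)$, and put

$$\iota(\omega)\doteq(w_1\mathbf 1_{x_1},\dots,w_N\mathbf 1_{x_N})\in\ell_2(\mathcal X)^N.$$

Lipschitz conditions on $\Omega_N$ refer to the pseudometric $\Delta$ given by

$$\Delta(\omega,\omega')^2\doteq\|\iota(\omega)-\iota(\omega')\|^2=\sum_{i:\,x_i=x_i'}(w_i-w_i')^2+\sum_{i:\,x_i\ne x_i'}(w_i^2+w_i'^2).$$

The random weighted sample is $W=(|\xi|,X)$. Here $X=(X_1,\dots,X_N)$, the vector $\xi$ is standard normal and independent of $X$, and $|\xi|=(|\xi_1|,\dots,|\xi_N|)$.

"Measurable" means universally measurable. Projections of Borel sets are universally measurable, and this kind of measurability is preserved by composition and integration (Bertsekas and Shreve, 1978, Chapter 7).

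Theorem 1 rests on four lemmas.

**Lemma 2.** *Let $f:\Omega_N\to\mathbb R$ be bounded, measurable and $L$-Lipschitz. For every $F$ and every $\lambda\in\mathbb R$,*

$$\mathrm E\exp\{\lambda(f(W)-\mathrm Ef(W))\}\le\exp(5\lambda^2L^2/2).$$

*In particular, $\operatorname{Var}f(W)\le5L^2$.*

**Proof:** We use the Gaussian concentration inequality: an $L$-Lipschitz function $G$ of $\xi$ satisfies $\mathrm Ee^{\lambda(G-\mathrm EG)}\le e^{\lambda^2L^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). Let $h(x)\doteq\mathrm Ef(|\xi|,x)$. Conditionally on $X$, the inequality gives

$$\mathrm E\big[e^{\lambda(f(W)-h(X))}\mid X\big]\le e^{\lambda^2L^2/2}.$$

It remains to show that $\mathrm Ee^{\lambda(h(X)-\mathrm Eh(X))}\le e^{2\lambda^2L^2}$.

Take two samples $X'$ and $X''$ from $F$, independent of each other and of $\xi$. Put $(Y_i,Z_i)=(X_i',X_i'')$ if $\xi_i\ge0$, and $(Y_i,Z_i)=(X_i'',X_i')$ otherwise. Then $Y$, $Z$ and $\xi$ are independent, and $Y$ and $Z$ are samples from $F$.

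For fixed $X'$ and $X''$, the maps $\xi\mapsto(|\xi|,Y)$ and $\xi\mapsto(|\xi|,Z)$ are 1-Lipschitz, because $s^2+t^2\le(s-t)^2$ when $st\le0$. Hence

$$G(\xi)\doteq f(|\xi|,Y)-f(|\xi|,Z)$$

is $2L$-Lipschitz. It is also odd, so $\mathrm Ee^{\lambda G}\le e^{2\lambda^2L^2}$. Since $\mathrm E[G\mid Y]=h(Y)-\mathrm Eh(X)$, Jensen's inequality completes the proof. □

For a bounded measurable $f$ on $\Omega_N$ and $m\ge N$, let $U_mf$ be the average of $\mathrm E_\xi f(|\xi|,(X_{i_1},\dots,X_{i_N}))$ over all ordered $N$-tuples of distinct indices in $\{1,\dots,m\}$. The next lemma combines Lemma 2 with the blocking argument of Hoeffding (1963) and the reverse martingale property of U-statistics.

**Lemma 3.** *Let $f$ be a bounded, measurable, $L$-Lipschitz map from $\Omega_N$ to $\mathcal H$ or $\mathbb R$. Put $v^2\doteq\mathrm E\|f(W)-\mathrm Ef(W)\|^2$. For every $F$, $n\ge N$ and $t>0$,*

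$$\mathrm P_F\Big\{\sup_{m\ge n}\|U_mf-\mathrm Ef(W)\|>\sqrt{2N/n}\,\big(v+L\sqrt{10t}\big)\Big\}\le e^{-t}.$$

**Proof:** Let $k=\lfloor n/N\rfloor\ge n/(2N)$. Attach independent half-normal weights to the first $kN$ observations, divide them into $k$ blocks, and let $\bar f$ be the average of $f$ over the blocks. The function $\|\bar f-\mathrm Ef(W)\|$ is $(L/\sqrt k)$-Lipschitz on $\Omega_{kN}$, and its mean is at most $v/\sqrt k$.

Let $\mathcal S_m$ be the $\sigma$-field generated by the empirical distribution of $X_1,\dots,X_m$ and by $X_{m+1},X_{m+2},\dots$. These $\sigma$-fields decrease, and $U_mf=\mathrm E[\bar f\mid\mathcal S_m]$ for $m\ge n$. By Jensen's inequality, Doob's maximal inequality and Lemma 2,

$$\mathrm P_F\Big\{\sup_{m\ge n}\|U_mf-\mathrm Ef(W)\|>\frac v{\sqrt k}+s\Big\}\le\inf_{\lambda>0}\exp\Big(-\lambda s+\frac{5\lambda^2L^2}{2k}\Big)=\exp\Big(-\frac{ks^2}{10L^2}\Big).$$

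Take $s=L\sqrt{10t/k}$. □

The next lemma is Kirszbraun's theorem with additive errors. We prove it because measurability and equivariance require a canonical extension. Related arguments appear in Minty (1970), and an explicit extension formula in Azagra, Le Gruyer and Mudarra (2021).

**Lemma 4.** *Let $\mathcal K$ be a Hilbert space and $\Gamma$ a nonempty subset of $\mathcal K\times\mathbb B\times[0,\infty)$. Suppose that*

$$\|z-z'\|^2\le L^2\|y-y'\|^2+\beta+\beta'\quad\text{for all }(y,z,\beta),(y',z',\beta')\in\Gamma.\tag{4}$$

*Then there is an $L$-Lipschitz map $\Psi:\mathcal K\to\mathbb B$ such that $\|\Psi(y)-z\|^2\le\beta$ for all $(y,z,\beta)\in\Gamma$.*

**Proof:** For a finitely supported probability $\pi$ on $\Gamma$, write $\bar y,\bar z,\bar\beta$ for the means, and put $\mathbf m(\pi)\doteq(\bar z,L\bar y)\in\mathcal H\oplus\mathcal K$. For $v\in\mathcal K$ define

$$J_v(\pi)\doteq\mathrm E_\pi\|z-\bar z\|^2-L^2\,\mathrm E_\pi\|y-\bar y\|^2-\bar\beta-2L^2\|\bar y-v\|^2 .$$

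Integrating (4) against $\pi\otimes\pi$ shows that $J^*(v)\doteq\sup_\pi J_v(\pi)\le0$. Expanding the squares shows that $J_v(\pi)+\|\mathbf m(\pi)\|^2$ is affine in $\pi$. Thus, for $0<t<1$,

$$J^*(v)\ge J_v((1-t)\pi'+t\pi)=(1-t)J_v(\pi')+tJ_v(\pi)+t(1-t)\|\mathbf m(\pi)-\mathbf m(\pi')\|^2.$$

Taking $t=1/2$, we see that $\mathbf m$ converges along every maximizing sequence, and that the limit does not depend on the sequence. Call it $\mathbf m^*(v)=(\Psi(v),\Upsilon(v))$. Letting $\pi'$ run through a maximizing sequence, dividing by $t$ and letting $t\downarrow0$, we obtain

$$J_v(\pi)\le J^*(v)-\|\mathbf m(\pi)-\mathbf m^*(v)\|^2\quad\text{for every }\pi.\tag{5}$$

If $\pi$ is the point mass at $(y,z,\beta)$ and $v=y$, this gives $\|z-\Psi(y)\|^2\le\beta$.

Next, note that

$$J_v(\pi)-J_{v'}(\pi)=4L^2\langle\bar y,v-v'\rangle-2L^2(\|v\|^2-\|v'\|^2).$$

Apply (5) at $v$ to a maximizing sequence for $v'$, do the same with the roles exchanged, and add. The result is

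$$2\|\mathbf m^*(v)-\mathbf m^*(v')\|^2\le4L\langle\Upsilon(v)-\Upsilon(v'),v-v'\rangle\le2\|\Upsilon(v)-\Upsilon(v')\|^2+2L^2\|v-v'\|^2.$$

Hence $\|\Psi(v)-\Psi(v')\|\le L\|v-v'\|$. □

**Lemma 5.** *Assume* **A1** *and let $\gamma=1$. For every $N\ge1$ there is a measurable, $(30/\sqrt N)$-Lipschitz map $\Psi_N:\Omega_N\to\mathbb B$ such that*

$$\mathrm E_F\|\Psi_N(W)-a\|\le2b+30\sqrt{V/N}\tag{6}$$

*whenever $(F,a,b)$ satisfies* **A2**. *For $g$ and $O$ as in Theorem 1(c), $\Psi_N(w,gx)=O\Psi_N(w,x)$.*

**Proof:** Given $\omega=(w,x)$, put $\alpha_i=\min\{w_i,1\}$. Let $P_w$ be the law of the random set $S\subset\{1,\dots,N\}$ that contains each $i$ independently with probability $\sin^2\alpha_i$. Write $T(x_S)$ for $T_{|S|}$ applied to $(x_i)_{i\in S}$ in increasing order of $i$, with $T(x_\emptyset)=0$. With $\lambda=N/200$, define

$$\beta(\omega,z)\doteq\frac2\lambda\log\sum_SP_w(S)\exp\big(\lambda\|T(x_S)-z\|^2\big)\ge0,\qquad z\in\mathbb B.$$

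*The extension.* Take two pairs $(\omega,z)$ and $(\omega',z')$, with values $\beta$ and $\beta'$, and let $I=\{i:x_i=x_i'\}$. For $S\subset I$ we have $T(x_S)=T(x'_S)$, and so

$$\|T(x_S)-z\|^2+\|T(x'_S)-z'\|^2\ge\|z-z'\|^2/2.$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}e^{\lambda(\beta+\beta')/4}&\ge e^{\lambda\|z-z'\|^2/4}\sum_{S\subset I}\sqrt{P_w(S)P_{w'}(S)}\\&=e^{\lambda\|z-z'\|^2/4}\prod_{i\in I}\cos(\alpha_i-\alpha_i')\prod_{i\notin I}\cos\alpha_i\cos\alpha_i'\\&\ge\exp\big(\lambda\|z-z'\|^2/4-\Delta(\omega,\omega')^2\big).\end{aligned}$$

The last step uses $\cos s\ge e^{-s^2}$ for $|s|\le1$. Therefore

$$\Gamma=\{(\iota(\omega),z,\beta(\omega,z)):\omega\in\Omega_N,\ z\in\mathbb B\}$$

satisfies (4) with $L^2=4/\lambda=800/N$. Let $\Psi$ be the map constructed in Lemma 4, and put $\Psi_N=\Psi\circ\iota$.

*Accuracy.* By Lemma 4 and Jensen's inequality,

$$\mathrm E\|\Psi_N(W)-a\|^2\le\mathrm E\beta(W,a)\le\frac2\lambda\log\mathrm E\exp\big(\lambda\|T(X_S)-a\|^2\big).\tag{7}$$

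In the last expectation, $S$ is independent of $X$ and $|S|$ is binomial with success probability at least $\mathrm P\{|\xi_1|\ge1\}\sin^21>1/5$. By Hoeffding's inequality, the event $|S|<N/10$ has probability at most $e^{-N/50}=e^{-4\lambda}$. It therefore contributes at most 1 to that expectation.

For $n\ge N/10$, put $R_n=(\|T_n-a\|-b)_+$. Then $\|T_n-a\|^2\le2b^2+2R_n^2$, and **A2** gives

$$\mathrm Ee^{2\lambda R_n^2}\le1+\int_0^\infty2\lambda e^{2\lambda s}e^{V-ns}\,ds\le1+e^V.$$

The last expectation in (7) is thus at most $e^{2\lambda b^2}(2+e^V)\le e^{2\lambda b^2+2V}$. So (7) is at most $4b^2+800V/N$, which proves (6).

*Measurability.* For $u\in\mathcal H$ put $J^*(v,u)\doteq\sup_\pi[J_v(\pi)+2\langle u,\bar z\rangle]$. By (5) and the definition of $\Psi$,

$$0\le J^*(v,u)-J^*(v,0)-2\langle u,\Psi(v)\rangle\le\|u\|^2.$$

Hence $\langle u,\Psi(v)\rangle=\lim_{k\to\infty}k[J^*(v,u/k)-J^*(v,0)]/2$.

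The functions $\beta(\omega,z)$ and $\langle\iota(\omega),\iota(\omega')\rangle$ are Borel. So, for a fixed number of atoms, $J_{\iota(\omega)}(\pi)+2\langle u,\bar z\rangle$ is a Borel function of $\omega$, of the pairs $(\omega_l,z_l)$ defining the atoms, and of their masses. Each set $\{\omega:J^*(\iota(\omega),u)>c\}$ is then a countable union of projections of Borel sets. Since $\mathcal H$ is separable, $\Psi_N$ is measurable.

*Equivariance.* The bijection $g$ induces a linear isometry of $\ell_2(\mathcal X)^N$ onto itself, and $\beta((w,gx),Oz)=\beta((w,x),z)$. The maximization problem of Lemma 4 is therefore invariant, and the uniqueness of $\mathbf m^*$ gives the claim. □

**Proof of Theorem 1:** In Steps 1–4 we assume that $\gamma=1$ and that $V$ is an integer.

*Step 1. The functional.* For $j\ge0$ let $r_j=2^{-j}$ and $N_j=4^jV$, so that $\sqrt{V/N_j}=r_j$. On $\Omega_{5N_j}=\Omega_{N_j}\times\Omega_{N_{j+1}}$ define

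$$f_j(\omega,\omega')\doteq\|\Psi_{N_j}(\omega)-\Psi_{N_{j+1}}(\omega')\|.$$

Put $\theta_j\doteq\mathrm E_F\Psi_{N_j}(W)$ and $D_j\doteq\mathrm E_Ff_j(W)$. Then $\|\theta_j-\theta_{j+1}\|\le D_j$. Define

$$g_j(x)\doteq r_j\min\Big\{1,\Big(\frac x{50r_j}-1\Big)_+^2\Big\},\qquad r=r(F)\doteq\sup_{j\ge0}g_j(D_j).$$

If $r_j>r$, then $g_j(D_j)<r_j$. Thus

$$r_j>r\quad\text{implies}\quad D_j\le100r_j.\tag{8}$$

Let $\Theta:(0,\infty)\to\mathbb B$ take the value $\theta_j$ at $r_j$, be affine on each interval $[r_{j+1},r_j]$, and be constant on $[1,\infty)$. By (8), $\Theta$ is 200-Lipschitz on $(r,\infty)$. We define

$$\theta(F)\doteq\lim_{s\downarrow r}\Theta(s).$$

Suppose that $(F,a,b)$ satisfies **A2**. By (6), $\|\theta_j-a\|\le2b+30r_j$ and $D_j\le4b+45r_j$. So $g_j(D_j)=0$ when $r_j\ge b$, while $g_j(D_j)\le r_j<b$ otherwise. Hence $r\le b$.

For $s>b$, the point $\Theta(s)$ is a convex combination of points $\theta_j$ with $r_j\le2s$. Therefore $\|\theta(F)-a\|\le200s+2b+60s$. Letting $s\downarrow b$ proves (b) with the constant 262.

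*Step 2. The estimator.* Let $\tau_m=\sqrt{5V/m}$, so that $r_j\ge\tau_m$ if and only if $5N_j\le m$. If $\tau_m>1$, put $\hat\theta_m=0$. Otherwise put $\hat D_{j,m}=U_mf_j$ and

$$\hat r_m\doteq\max\Big\{\tau_m,\ \max_{j:\,r_j\ge\tau_m}g_j(\hat D_{j,m})\Big\}.$$

Define $\hat\Theta_m$ on $[\tau_m,\infty)$ in the same way as $\Theta$, with $U_m\Psi_{N_j}$ in place of $\theta_j$, and set

$$\hat\theta_m\doteq\hat\Theta_m(\hat r_m).$$

Part (c) follows from the equivariance in Lemma 5. By the triangle inequality, $\|U_m\Psi_{N_j}-U_m\Psi_{N_{j+1}}\|\le\hat D_{j,m}$. The argument leading to (8) then shows that $\hat\Theta_m$ is 200-Lipschitz on $[\hat r_m,\infty)$ for every sample.

We shall prove that, for a universal $C_0\ge6$ and every $F$,

$$\mathrm P_F\Big\{\sup_{m\ge n}\|\hat\theta_m-\theta(F)\|>C_0\delta\Big\}\le4e^{-t}\quad\text{whenever }t\doteq n\delta^2\ge V.\tag{9}$$

Since $\mathbb B$ has diameter 2, we may assume $\delta\le1/3$. Then $\tau_m\le3\delta\le1$ for all $m\ge n$.

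*Step 3. The selected scale.* Put $s=\max\{r,3\delta\}$. The function $f_j$ is $(60/\sqrt{N_j})$-Lipschitz, and Lemma 2 gives $\operatorname{Var}f_j(W)\le C/N_j$. For each $j$ with $r_j\ge s$, apply Lemma 3 to $f_j$ with $tr_j/s\ge1$ in place of $t$. This gives, for a universal $A\ge1$,

$$\sup_{m\ge n}|\hat D_{j,m}-D_j|\le A\delta\sqrt{r_j/s}\quad\text{for all }j\text{ with }r_j\ge s,\tag{10}$$

outside an event of probability at most $\sum_{i\ge0}\exp(-2^it)\le2e^{-t}$.

Assume (10), and let $m\ge n$. The function $\sqrt{g_j}$ is $r_j^{-1/2}$-Lipschitz, and $g_j(D_j)\le r\le s$. Therefore, when $r_j\ge s$,

$$|g_j(\hat D_{j,m})-g_j(D_j)|\le2\sqrt s\,\frac{A\delta}{\sqrt s}+\frac{A^2\delta^2}s\le A'\delta,\qquad A'\doteq2A+A^2\ge3.$$

The other terms in the definition of $\hat r_m$ are at most $s\le r+3\delta$. Hence $\hat r_m\le r+A'\delta$.

We also have $\hat r_m\ge r-A'\delta$. This is trivial if $r\le3\delta$. Otherwise the supremum defining $r$ is attained, because $g_j\le r_j\to0$. It is attained at an index with $r_j\ge r=s$, to which the last display applies. In summary, (10) implies

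$$\sup_{m\ge n}|\hat r_m-r|\le A'\delta.\tag{11}$$

*Step 4. Comparison at a fixed scale.* Let $\rho=r+A'\delta$, which is not random. Let $j$ be the largest index with $r_j\ge\rho$, or $j=0$ if $\rho>1$. Then $5N_j\le n$. Moreover $D_j\le100r_j$, by (8) in the first case and by $D_0\le2$ in the second.

The two arguments of $f_j$ are independent, so

$$\mathrm E\|\Psi_{N_j}(W)-\theta_j\|^2+\mathrm E\|\Psi_{N_{j+1}}(W)-\theta_{j+1}\|^2\le\mathrm Ef_j(W)^2\le D_j^2+C/N_j\le CV/N_j.$$

Apply Lemma 3 to $\Psi_{N_j}$ and to $\Psi_{N_{j+1}}$. Outside an event of probability at most $2e^{-t}$,

$$\sup_{m\ge n}\|\hat\Theta_m(\rho)-\Theta(\rho)\|\le C\big(\sqrt V+\sqrt t\big)/\sqrt n\le2C\delta.$$

If (11) holds as well, then $\rho\ge\hat r_m$, and the two Lipschitz bounds give

$$\|\hat\theta_m-\theta(F)\|\le200(\rho-\hat r_m)+2C\delta+200(\rho-r)\le(600A'+2C)\delta$$

for all $m\ge n$. This proves (9).

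*Step 5. General $\gamma$ and $V$.* Let $k=\lceil1/\gamma\rceil\le2/\gamma$, and regard each block of $k$ observations as one observation in $\mathcal X^k$. If $(F,a,b)$ satisfies **A2**, then $(F^{\otimes k},a,b)$ satisfies it for the estimators $T_{kn}$, with constants $\lceil V\rceil$ and 1. Apply the construction above to these estimators, using the first $\lfloor m/k\rfloor$ blocks of a sample of size $m$, and put $\hat\theta_m=0$ for $m<k$. Parts (b) and (c) are unchanged.

To prove (3), put $x=\gamma n\delta^2/(8C_0^2)$. We may assume $\delta<2$ and $x>V$. Then $n\ge k$ and $\lfloor n/k\rfloor\ge\gamma n/4$, so

$$\lfloor n/k\rfloor(\delta/C_0)^2\ge2x\ge\lceil V\rceil.$$

By (9), the probability in (3) is at most $4e^{-2x}\le e^{V-x}$. □

**Proof of Lemma 1:** Affine changes of variables act on $L^2$ by linear isometries and preserve $\ell$. We may therefore take $p=(0,I)$ and $p'=(\mu,\operatorname{diag}(\sigma_i^2))$. For the location family a translation suffices, and all $\sigma_i=1$. Then

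$$\varphi\doteq\varphi(p)=\psi^{\otimes d},\qquad\varphi'\doteq\varphi(p')=\psi_1\otimes\dots\otimes\psi_d,$$

where $\psi$ and $\psi_i$ are the root densities of $N(0,1)$ and $N(\mu_i,\sigma_i^2)$. Put

$$c_i\doteq\langle\psi_i,\psi\rangle=\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+\sigma_i^2)}\Big),\qquad\ell_i^2\doteq\mu_i^2+(\sigma_i^2-1)^2.$$

We have $c\doteq\prod c_i=1-h^2/2$ and $1-c_i\le C\ell_i^2$. Hence $h^2\le2\sum(1-c_i)\le C\ell(p',p)^2$.

Suppose now that $h\le1$. Then every $c_i\ge1/2$, so all pairs $(\mu_i,\sigma_i)$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. Write $\psi_i=c_i(\psi+u_i)$, where $u_i\perp\psi$.

As a function of $(\mu_i,\sigma_i)$, the vector $u_i$ is smooth and vanishes only at $(0,1)$. Its differential there equals that of $\psi_i$, which is injective. Let $t_i$ be the value of this differential at $(\mu_i,\sigma_i-1)$. By compactness,

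$$\ell_i\le C\|u_i\|,\qquad\|u_i-t_i\|\le C\|u_i\|^2.$$

Since $\prod(1+\|u_i\|^2)=c^{-2}$, we have $q\doteq\sum\|u_i\|^2\le c^{-2}-1\le3h^2$. This completes the proof of (a).

Write $u^{(i)}$ for the tensor product with $u$ in position $i$ and $\psi$ elsewhere. Expanding $\varphi'/c$ into orthogonal terms gives

$$\varphi'/c=\varphi+\sum_iu_i^{(i)}+R,\qquad\|R\|^2\le e^q-1-q\le Cq^2.$$

The vector $v=\sum_it_i^{(i)}$ is tangent to $M$ at $\varphi$, and $\|\varphi'/c-\varphi'\|\le h^2$. Consequently, for a universal $\kappa\ge1$,

$$\|\varphi'-\varphi-v\|\le\kappa\|\varphi'-\varphi\|^2.\tag{12}$$

If $h>1$, then (12) holds with $v=0$.

Take $\eta=1/(4\kappa)$. Nearest points exist, because the points of $M$ within distance 1 of a given point of $M$ form a compact set. Let $\varphi$ and $\varphi'$ now be nearest points to $z$ and $z'$. The vector $z-\varphi$ is orthogonal to the tangent space at $\varphi$, so (12) gives

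$$\langle z-\varphi,\varphi'-\varphi\rangle\le\|\varphi'-\varphi\|^2/4.$$

Adding the symmetric inequality yields $\|\varphi'-\varphi\|^2/2\le\langle z'-z,\varphi'-\varphi\rangle$. This proves both uniqueness and the Lipschitz bound. □

**Proof of Theorem 2:** Let $C_1\ge1$ be the constant of Theorem 1. Put $R=4C_1/\eta$ and $\phi(a)\doteq\varphi(a/R,I)$. From $\langle\phi(a),\phi(a')\rangle=\exp(-|a-a'|^2/(8R^2))$ we get

$$\|\phi(a)-\phi(a')\|\le|a-a'|/R,$$

and also $|a-a'|\le3R\|\phi(a)-\phi(a')\|$ whenever the last norm is at most 1.

If $(F,a,b)$ satisfies **A3**, then for $0<\delta\le2$,

$$\mathrm P_F\{\|\phi(T_n)-\phi(a)\|>b/R+\delta\}\le\mathrm P_F\{|T_n-a|>b+\delta/2\}\le\exp(V-\gamma n\delta^2/4).$$

For $\delta>2$ the left side is zero. Apply Theorem 1 to $\phi(T_n)$, with $\gamma/4$ in place of $\gamma$, and call the resulting estimators and functional $z_n$ and $z(F)$. Then $\|z(F)-\phi(a)\|\le C_1b/R\le\eta/4$.

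Define $\theta(F)=\phi^{-1}(\Pi(z(F)))$. Put $\hat\theta_n=\phi^{-1}(\Pi(z_n))$ when $z_n$ is at distance less than $\eta$ from $M=\phi(\mathbb R^d)$, and $\hat\theta_n=T_n$ otherwise.

Lemma 1(b) gives $|\theta(F)-a|\le6C_1b$. It also shows that, for $\delta\le1$, the inequality $\|z_m-z(F)\|\le\delta/(6R)$ implies $|\hat\theta_m-\theta(F)|\le\delta$. So (3) for $z_m$ gives (3) for $\hat\theta_m$, with a larger universal constant.

Finally, an isometry $O$ of $\mathbb R^d$ induces a linear isometry of $L^2$ that sends $\phi(a)$ to $\phi(Oa)$ and commutes with $\Pi$. This proves the equivariance. □

**Proof of Theorem 3:** For $0<\lambda<1/2$ and small $s>0$, consider

$$F_{\lambda,s}=(1-\epsilon)N(0,I)+\epsilon\lambda N(e_1,s^4I)+\epsilon(1-\lambda)N(-e_1,s^2I).$$

Write $\Phi_0=\Phi-1/2$. If the unit vector $u$ has first coordinate $v$, the halfspace $\{x:\langle u,x-te_1\rangle\ge0\}$ has probability $1/2+k_t(v)$, where

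$$k_t(v)=-(1-\epsilon)\Phi_0(tv)+\epsilon\lambda\,\Phi_0\Big(\frac{(1-t)v}{s^2}\Big)-\epsilon(1-\lambda)\,\Phi_0\Big(\frac{(1+t)v}s\Big).$$

This function is odd in $v$, and every $v\in[-1,1]$ occurs because $d\ge2$. So the depth of $te_1$ is $1/2-\max\{K_+(t),K_-(t)\}$, where $K_\pm(t)\doteq\max_{0\le v\le1}(\pm k_t(v))\ge0$.

The set of Tukey medians is convex and invariant under $x\mapsto(x_1,-x_2,\dots,-x_d)$. It therefore contains $x_1e_1$ whenever it contains $x$. For $v>0$, $k_t(v)$ is strictly decreasing in $t$. It follows that if $K_+(t)>K_-(t)$, every point $t'e_1$ with $t'<t$ is less deep than $te_1$, and all medians have $x_1\ge t$. Likewise, if $K_+(t)<K_-(t)$, all medians have $x_1\le t$.

Fix $t\in(-1,0]$ and let $s\to0$. Up to a uniform error $o(1)$, the function $k_t$ behaves as follows:

- On $[0,s^{3/2}]$ it increases from $0$ to $\epsilon\lambda/2$.
- On $[s^{3/2},s^{1/2}]$ it decreases to $-\epsilon(1-2\lambda)/2$.
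- On $[s^{1/2},1]$ it equals $(1-\epsilon)\Phi_0(|t|v)-\epsilon(1-2\lambda)/2$.

Hence

$$K_-(t)\to\frac{\epsilon(1-2\lambda)}2,\qquad K_+(t)\to\max\Big\{\frac{\epsilon\lambda}2,\ (1-\epsilon)\Phi_0(|t|)-\frac{\epsilon(1-2\lambda)}2\Big\}.$$

Note that $t_\epsilon<1$ and $(1-\epsilon)\Phi_0(t_\epsilon)=\epsilon/3$. Fix $0<\zeta<1/6$ and take $s$ small. For $\lambda=1/3+\zeta$ we get $K_+(0)>K_-(0)$, so all medians have $x_1\ge0$. For $\lambda=1/3-\zeta$ we get $K_+(-t_\epsilon)<K_-(-t_\epsilon)$, so all medians have $x_1\le-t_\epsilon$.

The two values of $\theta$ are thus more than $2\delta$ apart, while the laws of the two samples are within $2n\zeta$ in total variation. The two error probabilities sum to at least $1-2n\zeta$. Let $\zeta\to0$. □

The last two proofs use a standard bound. Let $\mathcal A$ be the class of sets $\{Q>0\}$, where $Q$ ranges over the polynomials on $\mathbb R^d$ of degree at most one, or of degree at most two. Put $V=d$ or $V=d^2$, respectively. Write $\|G-G'\|_{\mathcal A}=\sup_{A\in\mathcal A}|G(A)-G'(A)|$. Polynomials with rational coefficients suffice in this supremum. Let $Z_n=\|F_n-F\|_{\mathcal A}$, where $F_n$ is the empirical distribution.

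The Vapnik–Chervonenkis dimension of $\mathcal A$ is at most $3V$, so $\mathrm EZ_n\le C\sqrt{V/n}$. McDiarmid's inequality gives $\mathrm P\{Z_n\ge\mathrm EZ_n+s\}\le e^{-2ns^2}$. Both facts can be found in Devroye and Lugosi (2001, Chapters 2–4). Together they imply

$$\mathrm P_F\{Z_n+1/n\ge s\}\le\exp(V-ns^2/C)\quad\text{for all }F,\ n\text{ and }s>0.\tag{13}$$

**Proof of Theorem 4:** We start from an unstandardized version of the projection estimator of Tyler (1994). Put

$$\rho_n(t)\doteq\max_{|u|=1}\big|\langle u,t\rangle-\operatorname{med}_i\langle u,X_i\rangle\big|,$$

with the usual midpoint convention for the median. Let $T_n$ be the minimizer of this convex function that is closest to the sample mean $\bar X_n$. It is equivariant under isometries. It is Borel, being the limit as $k\to\infty$ of the minimizers of $\rho_n(t)+|t-\bar X_n|^2/k$. Moreover,

$$|T_n-\mu|\le\rho_n(T_n)+\rho_n(\mu)\le2\rho_n(\mu).$$

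Since $\Sigma\le I$, we have $F\{x:\langle u,x-\mu\rangle\le y\}\ge(1-\epsilon)\Phi(y)$ for $y\ge0$. Therefore $\rho_n(\mu)\le y$ whenever $Z_n<(1-\epsilon)\Phi(y)-1/2$.

Let $B=\max\{1,2q_{\epsilon_0}\}$, and take $y=q_\epsilon+B\delta/2$ with $0<\delta\le1$. Then $(1-\epsilon)\Phi(y)-1/2\ge\delta/C$, and (13) gives

$$\mathrm P_F\{|T_n-\mu|/B>2q_\epsilon/B+\delta\}\le\exp(d-\gamma n\delta^2),$$

where $\gamma\in(0,1]$ depends only on $\epsilon_0$. Thus $(F,\mu/B,2q_\epsilon/B)$ satisfies **A3** for $T_n/B$. Apply Theorem 2, multiply by $B$, and use $q_\epsilon\le C\epsilon$. □

**Proof of Theorem 5:** Write $N_p$ for the normal distribution with parameter $p$, and let $\mathcal A$ be the class defined by polynomials of degree at most two. Then $\|N_p-N_{p'}\|_{\mathcal A}$ is the total variation distance. We first check that

$$\|\varphi(p')-\varphi(p)\|\le C\|N_{p'}-N_p\|_{\mathcal A}.\tag{14}$$

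By invariance take $p=(0,I)$. A halfspace with $\mu'$ on its boundary shows that the total variation distance is at least $\Phi(|\mu'|)-1/2$. Taking the difference of two independent observations shows that it is also at least half the total variation distance between $N(0,I)$ and $N(0,\Sigma')$. The latter is at least $\min\{1,\|\Sigma'-I\|_{\rm Fr}\}/100$ (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1). So $\min\{1,\ell(p',p)\}\le C\|N_{p'}-N_p\|_{\mathcal A}$, and Lemma 1(a) gives (14).

The initial estimator is an equivariant form of the minimum distance estimator of Yatracos (1985). Let

$$S_n\doteq\Big\{\varphi(p'):\ \|F_n-N_{p'}\|_{\mathcal A}<\inf_{p''}\|F_n-N_{p''}\|_{\mathcal A}+1/n\Big\},$$

and let $T_n$ be the unique minimizer over $L^2$ of the strongly convex function $y\mapsto\sup_{z\in S_n}\|y-z\|^2$. It lies in the closed convex hull of $S_n$, and it is equivariant under the action of the affine group on $L^2$.

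It is also Borel. Indeed, by continuity the infimum and the supremum can be restricted to a countable dense set of parameters. By strong convexity, $T_n$ is then a limit of approximate minimizers chosen from a countable dense subset of $L^2$.

Let $F\in\mathcal F_\epsilon(\mu,\Sigma)$ and $p=(\mu,\Sigma)$. Every $\varphi(p')\in S_n$ satisfies $\|N_{p'}-N_p\|_{\mathcal A}\le2\epsilon+2Z_n+1/n$. By (14),

$$\|T_n-\varphi(p)\|\le C(\epsilon+Z_n+1/n).$$

By (13), the triple $(F,\varphi(p),C\epsilon)$ satisfies **A2** with $V=d^2$ and a universal $\gamma$. Theorem 1 provides equivariant estimators $z_n$ and a functional $z(F)$ that satisfy (3) and $\|z(F)-\varphi(p)\|\le C\epsilon$. Choose $\epsilon_1$ so that $C\epsilon_1\le\eta/4$.

Define $\theta(F)=\varphi^{-1}(\Pi(z(F)))$. Put $\hat\theta_n=\varphi^{-1}(\Pi(z_n))$ when $z_n$ is at distance less than $\eta$ from $M$, and let $\hat\theta_n$ be the sample mean and covariance matrix otherwise. This estimator is affine equivariant.

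By Lemma 1, $\ell(\theta(F),p)\le C\epsilon$. The same lemma gives $\ell(\hat\theta_m,\theta(F))\le C\|z_m-z(F)\|$ whenever the last norm is at most $\eta/4$. The probability bound now follows from (3) for $z_m$. □
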